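# INFIMA AND MINIMA OF C-CONVEX FUNCTIONS FOR SYMMETRIC ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Summary.**

Let $h$ be a convex function of $n$ real variables with values in $\mathbb R^m$, ordered by a cone $C$, and let $S$ be its range. Zowe's duality theorem of Fenchel type [15] requires that $\mu=\inf S$ exists and, separately, that $\mu\in\bar S$. We ask when the first requirement implies the second.

We answer this for irreducible symmetric cones of rank at least 2 and for *definite* functions, that is, functions whose scalarization along each extreme ray of the dual cone is closed and has exactly one minimizer. There is a sharp threshold $N(C)$. If $n\le N(C)$, an infimum of a definite function is always a minimum. For each $n>N(C)$ there is a definite quadratic function with $\mu\notin\bar S$. For real symmetric $r\times r$ matrices with the Löwner order,
$$N(C)=\min\{p\ge 1\mid p+\rho(p)\ge r\},$$
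where $\rho$ is the Radon–Hurwitz function. The values for the other cones are given in (2.2). For definite objectives, $N(C)$ is also the exact number of variables up to which the closure hypothesis can be removed from the duality theorem. Beyond it the dual program may have no feasible point. We also find the sharp threshold when uniqueness of the scalar minimizers is weakened to compactness of level sets.

The closest order-theoretic result is Kadison's theorem [8] that two Hermitian matrices have an infimum only if they are comparable; see Stott [13] for a refinement. It corresponds to an affine function on an interval. The quadratic examples come from Hopf maps, and the least target dimension of a nonconstant quadratic map between real spheres was determined by Yiu [14]. Our main point is that arbitrary definite functions, with no smoothness or algebraic structure, need as many variables as these examples.

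**1. Infima and scalar minima.**

Let $C\subseteq\mathbb R^m$ be a closed convex cone with interior points and $C\cap -C=\{0\}$. We write $x\le y$ for $y-x\in C$. Fix an interior point $e$ of $C$, and let
$$B=\{v\in C^*\mid\langle v,e\rangle=1\}$$
be the corresponding compact base of the dual cone. Let $\Pi$ be the closure of the set of extreme points of $B$. Then $\Pi$ spans $\mathbb R^m$, and $x\le y$ iff $\langle v,x\rangle\le\langle v,y\rangle$ for all $v\in\Pi$.

Let $K\subseteq\mathbb R^n$, $n\ge1$, be a nonempty convex set with relative interior $K^i$. A function $h:K\to\mathbb R^m$ is *C-convex* if all the functions $h_v=\langle v,h\rangle$, $v\in\Pi$, are convex. Such a function is continuous on $K^i$. We call it

(1.1) *inf-compact*, if $\{x\in K\mid h_v(x)\le\alpha\}$ is compact for all $v\in\Pi$ and $\alpha\in\mathbb R$;

(1.2) *definite*, if every $h_v$, $v\in\Pi$, is closed and has exactly one minimizer.

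A definite function is inf-compact [12, Corollary 8.7.1]. For example, $h$ is definite if $K=\mathbb R^n$ and the $h_v$ are strongly convex, or if $K$ is compact and the $h_v$ are continuous and strictly convex.

For inf-compact $h$ we put $\varphi(v)=\min h_v$, $v\in\Pi$. The set $X_v$ of minimizers is nonempty, compact and convex.

(1.3) LEMMA. *Let $h$ be inf-compact. Suppose that $v_k\to v$ in $\Pi$, $x_k\in K$ and $\limsup h_{v_k}(x_k)\le\alpha<\infty$. Then $(x_k)$ is bounded, and each of its accumulation points $x$ satisfies $x\in K$ and $h_v(x)\le\alpha$.*

PROOF. Fix $z\in K^i$. Suppose that along a subsequence $|x_k-z|\to\infty$ and $\xi_k:=(x_k-z)/|x_k-z|\to\xi$. The ray $z+t\xi$, $t\ge0$, lies in $\bar K$, hence in $K^i$. For fixed $t$ and large $k$, convexity gives
$$h_{v_k}(z+t\xi_k)\le(1-t_k)h_{v_k}(z)+t_kh_{v_k}(x_k),\qquad t_k=t/|x_k-z|.$$
In the limit $h_v(z+t\xi)\le h_v(z)$ for all $t\ge0$, contrary to (1.1). So $(x_k)$ is bounded.

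Now let $x_k\to x$ along a subsequence. For $0<t\le1$ the point $(1-t)x+tz$ lies in $K^i$. Convexity and continuity on $K^i$ give
$$h_v((1-t)x+tz)\le(1-t)\alpha+th_v(z).$$
Let $t\to0$ and use that the level sets of $h_v$ are closed. ∎

In particular $\varphi$ is lower semicontinuous. Applying the lemma to constant sequences $v_k=v$, we also obtain:

(1.4) *if $h$ is inf-compact and $\mu=\inf S$ exists, where $S=h(K)$, then $\mu\in\bar S$ iff $\mu\in S$.*

**PROPOSITION 1.** *Let $h$ be inf-compact. Then $\mu=\inf h(K)$ iff $\varphi(v)=\langle v,\mu\rangle$ for all $v\in\Pi$.*

PROOF. A vector $w$ is a lower bound of $h(K)$ iff $\langle v,w\rangle\le\varphi(v)$ on $\Pi$. Hence the condition is sufficient.

Conversely, we may assume that the infimum is $0$, so that $\varphi\ge0$. Suppose that the open subset $\{\varphi>0\}$ of $\Pi$ is nonempty. By Straszewicz's theorem [12, Theorem 18.6] it contains an exposed point $v_1$ of $B$. Choose $c$ with
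$$\langle v_1,c\rangle=0<\langle v,c\rangle\quad\text{for all }v\in B\setminus\{v_1\},$$
and choose $0<\varepsilon<\varphi(v_1)$. The set $\{\varphi\le\varepsilon\}$ is compact and does not contain $v_1$. For large $M$ the vector $w=\varepsilon e-Mc$ therefore satisfies $\langle v,w\rangle\le0$ on this set. On the rest of $\Pi$ we have $\langle v,w\rangle\le\varepsilon<\varphi(v)$. Thus $w$ is a lower bound, and so $w\le0$. This contradicts $\langle v_1,w\rangle=\varepsilon$. ∎

If $C=C_1\times C_2$ is a nontrivial product, and $e_1,e_2$ are interior points of the factors, then
$$h(x)=\big((x-1)^2e_1,\ (x+1)^2e_2\big),\qquad x\in\mathbb R,$$
is definite and has the unattained infimum $0$. This covers the lattice cones with $m\ge2$ and the reducible symmetric cones. We therefore turn to irreducible cones.

**2. Symmetric cones and the number N(C).**

From now on $C$ is an irreducible symmetric cone of rank $r\ge2$. Thus $\mathbb R^m$ is a simple Euclidean Jordan algebra with unit $e$ and scalar product $\operatorname{tr}(x\circ y)$, the cone $C=C^*$ consists of the squares, and $\Pi$ is the set of primitive idempotents [3]. The possibilities, with their Peirce constants $a$, are the following:

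- the positive semidefinite $r\times r$ matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with $a=1,2,4$ and $\Pi=\{uu^*\mid |u|=1\}=\mathbb FP^{r-1}$;
- the exceptional cone of $3\times3$ octonion matrices, with $a=8$ and $\Pi=\mathbb OP^2$;
- the Lorentz cone in $\mathbb R^{a+2}$, $a\ge1$, with $r=2$ and $\Pi=S^a$.

In each case $\Pi$ is a connected real analytic manifold of dimension $a(r-1)$, and
$$H^*(\Pi;\mathbb Z_2)=\mathbb Z_2[\omega]/(\omega^r),\qquad\deg\omega=a.$$
If $c\in C$ has rank $r-s$, then $\Pi(c):=\{v\in\Pi\mid\langle v,c\rangle=0\}$ is empty for $s=0$, a point for $s=1$, and all of $\Pi$ for $s=r$. For matrices over $\mathbb F$ it is the projective space of $\ker c$. In the exceptional case with $s=2$ it is a line of $\mathbb OP^2$, and any two such lines meet. In all cases with $s\ge1$,

(2.1) *the restrictions of $1,\omega,\dots,\omega^{s-1}$ form a basis of $H^*(\Pi(c);\mathbb Z_2)$.*

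If $p$ is $2^{4i+j}$ times an odd number, $0\le j\le3$, put $\rho(p)=8i+2^j$. We define
$$
(2.2)\qquad N(C)=aq,\qquad q=\begin{cases}\min\{p\ge1\mid p+\rho(p)\ge r\}&\text{for real matrices},\\ r-2&\text{for complex matrices with } r\ge4\text{ even},\\ r-1&\text{in all other cases.}\end{cases}
$$
Always $1\le q\le r-1$. For real matrices the first values are these.

| $r$ | 2 | 3–4 | 5–8 | 9–16 | 17–25 | 26–32 | 33–42 |
|---|---|---|---|---|---|---|---|
| $N(C)$ | 1 | 2 | 4 | 8 | 16 | 24 | 32 |

Unless other coefficients are shown, $H^i$ denotes Čech cohomology with coefficients in $\mathbb Z_2$. We use the following known results.

(2.3) THEOREM. (a) (See [2].) *A continuous surjection between compact metric spaces with acyclic fibres induces an isomorphism in cohomology. For any continuous map $\pi:G\to Z$ between such spaces there is the Leray spectral sequence*
$$H^i(Z;R^j\pi_*\mathbb Z_2)\Longrightarrow H^{i+j}(G),$$
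*and the stalk of $R^j\pi_*\mathbb Z_2$ at $x$ is $H^j(\pi^{-1}(x))$. If $Z\subseteq\mathbb R^n$ is compact, then $H^i(Z)=0$ for $i\ge n$.*

(b) (See [7].) *A compact metric space $Z$ with $H^d(Z)\neq0$ has covering dimension at least $d$. If such a space is a countable union of compact sets, one of them has dimension at least $d$. A subset of $\mathbb R^d$ of dimension $d$ contains an open ball.*

(c) (Hurwitz, Radon, Adams; see [1].) *If $s\le\rho(p)$, there is a bilinear map $*:\mathbb R^s\times\mathbb R^p\to\mathbb R^p$ with $|z*w|=|z||w|$. The sphere $S^{p-1}$ carries at most $\rho(p)-1$ pointwise independent continuous tangent vector fields.*

(d) (Novikov [11]; see also [9].) *A homeomorphism between smooth manifolds, compact or not, preserves their rational Pontryagin classes.*

For the next two propositions let $h$ be inf-compact with infimum $0$. Then $h(K)\subseteq C$, and we put
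$$Z_s=\{x\in K\mid\operatorname{rank}h(x)\le r-s\},\qquad s=1,\dots,r.$$
The infimum is attained iff $Z_r\neq\emptyset$.

**PROPOSITION 2.** *The sets $Z_s$ are compact, and there is an $s\in\{1,\dots,r\}$ with*
$$(2.4)\qquad H^{a(r-s)}(Z_s)\neq0.$$

PROOF. By Lemma (1.3) the set
$$G=\{(v,x)\in\Pi\times K\mid h_v(x)=0\}$$
is compact. By Proposition 1 its projection to $\Pi$ is onto and has the convex fibres $X_v$. Hence
$$H^{a(r-1)}(G)\cong H^{a(r-1)}(\Pi)\neq0.$$

The other projection $\pi$ maps $G$ onto $Z_1$, and its fibres are the sets $\Pi(h(x))$. By (2.1) the sheaf $R^j\pi_*\mathbb Z_2$ vanishes unless $j=a(s-1)$ with $1\le s\le r$. For such a $j$, the pull-back of $\omega^{s-1}$ to $G$ defines a global section of this sheaf. Again by (2.1), the section generates every stalk and is nonzero exactly on $Z_s$.

The support of a section is closed, so $Z_s$ is compact. It also follows that the sheaf is the constant sheaf $\mathbb Z_2$ on $Z_s$, extended by zero. Thus the only possibly nonzero terms of the spectral sequence are
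$$E_2^{i,a(s-1)}=H^i(Z_s).$$
One of the terms of total degree $a(r-1)$ must be nonzero, and this is (2.4). ∎

The second step of the next proof is the vector field argument used by Ferus [4] for totally geodesic foliations, and by Ovsienko and Tabachnikov [6] for fibrations by skew affine subspaces. Complex and quaternionic skew fibrations were studied by Harrison [5]. Here no fibration is given, and the first step has to find one.

**PROPOSITION 3.** *If $h$ is definite and (2.4) holds for some $s<r$, then $r-s\ge q$.*

PROOF. Put $p=r-s\ge1$. If $s=1$, then $p=r-1\ge q$. So let $2\le s\le r-1$, which excludes the Lorentz cones. Since $h$ is definite, the sets $\Pi(h(x))$, $x\in K$, are pairwise disjoint. In the exceptional case $Z_2$ therefore has at most one point, contrary to (2.4). It remains to treat matrices over $\mathbb F$. Quaternionic scalars act on the right.

*First step.* Put $E_x=\ker h(x)\subseteq\mathbb F^r$. Then $E_x\cap E_{x'}=\{0\}$ for $x\neq x'$. With $Z_{r+1}=\emptyset$, the set
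$$W_t=Z_t\setminus Z_{t+1}=\{x\mid\dim E_x=t\}$$
is locally compact. On $W_t$ the map $x\mapsto E_x$ into the Grassmannian is continuous. Indeed, if $x_k\to x$ in $W_t$, then every accumulation point of $(E_{x_k})$ is contained in $E_x$, because $G$ is closed, and so it equals $E_x$.

Hence $W_t$ is a countable union of compact sets $L$, on each of which, in suitable coordinates,
$$E_x=\{(z,A(x)z)\mid z\in\mathbb F^t\}$$
with a continuous $(r-t)\times t$ matrix $A(x)$. For $x\ne x'$ the matrix $A(x)-A(x')$ is injective. In particular the first column of $A$ embeds $L$ in $\mathbb F^{r-t}=\mathbb R^{a(r-t)}$.

Now $Z_s$ is the union of the $W_t$ with $t\ge s$. By (2.4) and (2.3)(b), one of the corresponding sets $L$ has dimension at least $ap$. It must belong to $t=s$, and its image in $\mathbb F^p$ contains an open ball. Use the first column as a parameter on this ball, and subtract from $A$ its value at the centre. We obtain an open ball $D\subseteq\mathbb F^p$ about $0$ and a continuous family of $p\times s$ matrices $A(y)$, $y\in D$, such that

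(2.5) $A(0)=0$, *the first column of $A(y)$ is $y$, and $A(y)-A(y')$ is injective for $y\neq y'$.*

*Second step.* For $y\neq0$ the matrix $A(y)$ is injective. It maps the standard real basis of $\mathbb F^s$ to $as$ vectors which are independent over $\mathbb R$, and the first of them is $y$. Project the others onto the tangent spaces of a small sphere about $0$. This gives $as-1$ independent vector fields on $S^{ap-1}$, so
$$as\le\rho(ap).$$
For $\mathbb F=\mathbb R$ this says $r\le p+\rho(p)$, and hence $p\ge q$. For $\mathbb F=\mathbb C$ it gives $\rho(2p)\ge4$, so $p$ is even.

*Third step.* Let $\mathbb F=\mathbb C$ or $\mathbb H$. By (2.5) the continuous map
$$\mathbb FP^{s-1}\times D\to\mathbb FP^{r-1},\qquad([z],y)\mapsto[z:A(y)z],$$
is injective. Both manifolds have dimension $a(r-1)$. By invariance of domain the map is a homeomorphism onto an open set. For $y=0$ it is the standard inclusion $\iota$. Thus (2.3)(d) gives, for the first Pontryagin classes,
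$$\iota^*\mathrm p_1(\mathbb FP^{r-1})=\mathrm p_1(\mathbb FP^{s-1})\quad\text{in }H^4(\mathbb FP^{s-1};\mathbb Q).$$
We have $\mathrm p_1(\mathbb CP^{k-1})=k\gamma$ and $\mathrm p_1(\mathbb HP^{k-1})=2(k-2)\gamma$, where the classes $\gamma$ generate $H^4$ and are compatible with the inclusions [10]. Since $r\neq s$, it follows that $H^4(\mathbb FP^{s-1};\mathbb Q)=0$.

For $\mathbb H$ this contradicts $s\ge2$. For $\mathbb C$ it gives $s=2$. Then $r=p+2$ is even and at least 4, and $p=q$. ∎

The examples will be built from the classical Hopf construction.

**PROPOSITION 4.** *If $n>N(C)$, there is a linear map $T:\mathbb R^m\to\mathbb R^n$ such that $|Tv|=1$ for all $v\in\Pi$, and such that the first coordinate $\tau(v)$ of $Tv$ takes both values $1$ and $-1$ on $\Pi$.*

PROOF. It suffices to treat $n=aq+1$.

Suppose first that $q=r-1$. Fix $c\in\Pi$ and consider the orthogonal Peirce decomposition
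$$v=\lambda c+v'+v'',\qquad c\circ v'=\tfrac12v',\quad c\circ v''=0.$$
The component $v'$ lies in a space of dimension $a(r-1)$. For $v\in\Pi$,
$$\lambda=\langle v\circ v,c\rangle=\langle v,c\circ v\rangle=\lambda^2+\tfrac12|v'|^2.$$
Hence $Tv=(2\lambda-\langle v,e\rangle,\sqrt2\,v')$ has norm 1 on $\Pi$. Moreover $\tau(c)=1$, and $\tau=-1$ on $\Pi(c)$.

In the remaining cases $\mathbb F=\mathbb R$ or $\mathbb C$. Write $v=uu^*$ with a unit vector $u=(z,w)\in\mathbb F^{r-q}\times\mathbb F^q$, and put
$$Tv=(|z|^2-|w|^2,\ 2\,z*w).$$
For $\mathbb R$ we have $r-q\le\rho(q)$ and take the product from (2.3)(c). For $\mathbb C$ we have $r-q=2$ and $q$ is even. We take
$$z*w=\bar z_1w+z_2J\bar w,$$
where $J$ is a real skew-symmetric orthogonal $q\times q$ matrix. The vectors $w$ and $J\bar w$ are orthogonal in $\mathbb C^q$, so again $|z*w|=|z||w|$.

In both cases $Tv$ depends real-linearly on the entries of $uu^*$, and $|Tv|=|z|^2+|w|^2=1$. The values $\tau=\pm1$ occur for $w=0$ and $z=0$. ∎

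With this $T$ define
$$(2.6)\qquad h^0(x)=\tfrac12(1+|x|^2)\,e-T^\top x,\qquad x\in\mathbb R^n.$$
Then $h^0_v(x)=\frac12|x-Tv|^2$ for $v\in\Pi$. So $h^0$ is definite, and its infimum is $0$ by Proposition 1. The infimum is not attained, because $T$ is not constant on $\Pi$.

**3. Two attainment theorems and a duality theorem.**

We keep the assumption that $C$ is an irreducible symmetric cone of rank at least 2.

**THEOREM 1.** *Let $h$ be a $C$-convex function on $K\subseteq\mathbb R^n$ for which $\mu=\inf h(K)$ exists.*

(a) *If $h$ is definite and $n\le N(C)$, then $\mu=h(x_0)$ for some $x_0\in K$.*

(b) *If $h$ is only inf-compact, then some $x_0\in K$ satisfies*
$$\operatorname{rank}(h(x_0)-\mu)\le(n-1)/a.$$
*In particular $\mu$ is attained if $n\le a$.*

(c) *For every $n>N(C)$ there is a definite function, and for every $n>a$ there is an inf-compact function, whose infimum exists and does not lie in the closure of its range.*

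PROOF. For (a) and (b) we may assume $\mu=0$. Choose $s$ as in Proposition 2. Then $Z_s\neq\emptyset$, and the last statement of (2.3)(a) gives
$$a(r-s)\le n-1.$$
This proves (b). Under the assumptions of (a) it gives $r-s<q$. Proposition 3 then forces $s=r$, and any $x_0\in Z_r$ has $h(x_0)=0$.

The first example in (c) is (2.6), in view of (1.4). For $r=2$ it also serves as the second. For $r\ge3$, the matrices supported in the upper left $2\times2$ corner form a subalgebra of rank 2 with the same constant $a$. Since $n>a$, we can form the function (2.6) for this subalgebra. Let $h$ be its restriction to the closed unit ball, regarded as a function into $\mathbb R^m$.

The corner of any $v\in\Pi$ is positive semidefinite of rank at most 1. Hence $h_v(x)=t|x-b|^2$ with $t\ge0$ and $|b|=1$, where $t$ and $b$ depend on $v$. So $h$ is $C$-convex and inf-compact, and its infimum is $0$ by Proposition 1. As $h$ has no zero, (1.4) completes the proof. ∎

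**REMARK.** For real symmetric $16\times16$ matrices, a definite function with an unattained infimum thus needs 9 variables. For $17\times17$ matrices it needs 17.

Part (b), applied to an affine function on $[0,1]$, gives Kadison's theorem for matrices. Part (a), applied to functions of the form (2.6), shows that a nonconstant homogeneous quadratic map $S^{r-1}\to S^{n-1}$ requires $n-1\ge q$, with $q$ as for real matrices. This recovers the lower bound in [14].

Compactness of the level sets cannot be omitted from (b). The function
$$h(x)=\begin{pmatrix}1&x\\x&x^2\end{pmatrix},\qquad x\in\mathbb R,$$
satisfies $u^\top h(x)u=(u_1+u_2x)^2$. It is therefore $C$-convex with infimum $0$, and yet its first entry is always 1.

For well-conditioned functions, part (a) has a quantitative form which does not require an infimum to exist.

**THEOREM 2.** *Let $n\le N(C)$ and $\kappa\ge1$. There is a constant $\Lambda=\Lambda(C,\kappa)$ with the following property. Assume that*

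(1) *$h:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, and the Hessians of all $h_v$, $v\in\Pi$, have their eigenvalues in $[1,\kappa]$;*

(2) *$\mu\in\mathbb R^m$ and $\varepsilon>0$ satisfy $0\le\min h_v-\langle v,\mu\rangle\le\varepsilon$ for all $v\in\Pi$.*

*Then the minimizer $x_v$ of any $h_v$, $v\in\Pi$, satisfies*
$$\mu\le h(x_v)\le\mu+\Lambda\varepsilon e.$$
*For $n>N(C)$ there is no such constant, even for $\kappa=1$.*

PROOF. The last statement follows from (2.6). For the first let $\mu=0$. Then
$$(3.1)\qquad\tfrac12|x-x_v|^2\le h_v(x)\le\varepsilon+\tfrac\kappa2|x-x_v|^2\quad\text{for }x\in\mathbb R^n,\ v\in\Pi.$$
Taking $x=0$ shows that the diameter $d$ of $\{x_v\mid v\in\Pi\}$ is finite. By (3.1) it suffices to bound $d^2/\varepsilon$ in terms of $C$ and $\kappa$.

Suppose there is no such bound. Replacing $h(x)$ by $d^{-2}h(x_{v_1}+dx)$, for some $v_1\in\Pi$, preserves (1) and replaces $\varepsilon$ by $\varepsilon/d^2$. So there are functions $h^k$ satisfying (1) and (2) with $\varepsilon_k\to0$, whose minimizers $x_v^k$ lie in the unit ball and form a set of diameter 1.

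By (3.1) the convex functions $h_v^k$ are uniformly bounded on bounded sets. Hence a subsequence of $(h^k)$ converges locally uniformly to a function $h^\infty$ [12, Theorem 10.9]. Each $h_v^\infty$ is strongly convex and has minimum $0$. By Proposition 1 and Theorem 1(a), $h^\infty(x_0)=0$ for some $x_0$. But then, along the subsequence,
$$\tfrac12|x_0-x_v^k|^2\le h_v^k(x_0)\to0$$
uniformly in $v\in\Pi$. This is impossible for sets of diameter 1. ∎

We now return to duality. Let $f$ and $-g$ be $C$-convex, with domains $K(f),K(g)\subseteq\mathbb R^n$. Following [15], put
$$f^c(Y)=\sup_{x\in K(f)}\,(Y^\top x-f(x)),\qquad g^c(Y)=\inf_{x\in K(g)}\,(Y^\top x-g(x)).$$
The domains $K(f^c)$ and $K(g^c)$ consist of the $n\times m$ matrices $Y$ for which these bounds exist in the order of $C$. The two programs are

P1: find $\inf S$, where $S=\{f(x)-g(x)\mid x\in K(f)\cap K(g)\}$;

P2: find $\sup\{g^c(Y)-f^c(Y)\mid Y\in K(f^c)\cap K(g^c)\}$.

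Let $f_v^c$ and $g_v^c$ denote the conjugates of the real functions $f_v$ and $g_v$.

(3.2) THEOREM (Zowe [15, Theorem 1]). *Suppose that $K(f)^i\cap K(g)^i\neq\emptyset$, that $\mu=\inf S$ exists and lies in $\bar S$, and that $g_{v_0}^c-f_{v_0}^c$ has exactly one maximizer for some interior point $v_0$ of $C^*$. Then P2 has an optimal solution, with value $\mu$.*

In [15] the last hypothesis is phrased as uniqueness of the solution of $g_{v_0}^c(y)-f_{v_0}^c(y)=\langle v_0,\mu\rangle$. Under the other hypotheses the two forms are equivalent by Fenchel's theorem.

**THEOREM 3.** *Assume that*

(1) $K(f)^i\cap K(g)^i\neq\emptyset$;

(2) *$f-g$ is definite on $K(f)\cap K(g)$, and $\mu=\inf S$ exists;*

(3) *$g_{v_0}^c-f_{v_0}^c$ has exactly one maximizer for some interior point $v_0$ of $C^*$.*

*If $n\le N(C)$, then P1 and P2 have optimal solutions $x_0$ and $Y_0$, and*
$$f(x_0)-g(x_0)=\mu=g^c(Y_0)-f^c(Y_0).$$
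*For every $n>N(C)$ there are infinitely differentiable functions $f,g$ on $\mathbb R^n$ which satisfy (1)–(3) and for which*
$$K(f^c)\cap K(g^c)=\emptyset.$$

PROOF. If $n\le N(C)$, Theorem 1(a) gives $\mu\in S$, and (3.2) applies.

Let $n>N(C)$, and take $T$, $\tau$ and $h^0$ from Proposition 4 and (2.6). Choose $c\in\Pi$ with $\tau(c)=1$, and put $\lambda(v)=\langle v,c\rangle$. Then $0\le\lambda\le1$ on $\Pi$, and $\lambda(c)=1$. For a small $\delta\in(0,1)$, smoothing $\delta\max(t,0)$ with an even kernel gives a smooth function $\psi$ with
$$\psi(t)=0\ \text{ for }t\le-\tfrac14,\qquad\psi(t)=\delta t\ \text{ for }t\ge\tfrac14,\qquad0\le\psi''\le\tfrac12.$$
Define
$$g(x)=-\psi(x_1)\,c,\qquad f=h^0+g.$$
Then $-g$ is $C$-convex, and each $f_v$, $v\in\Pi$, is strongly convex. Conditions (1) and (2) hold, with $\mu=0$.

To check (3), let $v_0$ be any interior point of $C^*$, and let $\bar x$ minimize $h^0_{v_0}$. By Fenchel's theorem $g_{v_0}^c-f_{v_0}^c$ has a maximizer, and each maximizer is a subgradient of $f_{v_0}$ at $\bar x$. Since $f_{v_0}$ is differentiable, the maximizer is unique.

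Suppose now that $Y\in K(f^c)\cap K(g^c)$. As $Y\in K(g^c)$, the function
$$x\mapsto\langle Yv,x\rangle+\lambda(v)\psi(x_1)$$
is bounded below for each $v\in\Pi$. Hence all rows of $Y$ except the first vanish, and the first is $-b^\top$ with $0\le b\le\delta c$. Since $c$ spans an extreme ray of $C$, we have $b=\eta c$ with $0\le\eta\le\delta$.

As $Y\in K(f^c)$, the function $f(x)-Y^\top x$ has an infimum. Its scalarizations
$$\tfrac12|x-Tv|^2+\lambda(v)\big(\eta x_1-\psi(x_1)\big),\qquad v\in\Pi,$$
are strongly convex. By Proposition 1 their minimum values are given by a linear function $\ell(v)$.

If $\tau(v)<-\frac12$, the minimizer has $x_1=\tau-\eta\lambda<-\frac14$, and
$$\ell=\eta\lambda\tau-\tfrac12\eta^2\lambda^2.$$
If $\tau(v)>\frac12$, the minimizer has $x_1=\tau-(\eta-\delta)\lambda>\frac14$, and
$$\ell=(\eta-\delta)\lambda\tau-\tfrac12(\eta-\delta)^2\lambda^2.$$
Each of these polynomial identities holds on a nonempty open subset of the connected analytic manifold $\Pi$. Hence both hold on all of $\Pi$. Comparing them at $v=c$, where $\lambda=\tau=1$, we obtain
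$$1=\eta-\tfrac12\delta\le\tfrac12\delta<1.$$
This contradiction shows that P2 has no feasible point. ∎

**REMARK.** The same threshold governs the domain of a single conjugate. Let $f:\mathbb R^n\to\mathbb R^m$ be differentiable, with all $f_v$, $v\in\Pi$, strongly convex. Every transposed Jacobian $f'(x)^\top$ belongs to $K(f^c)$. If $n\le N(C)$, Theorem 1(a), applied to $f(x)-Y^\top x$, gives the converse:
$$K(f^c)=\{f'(x)^\top\mid x\in\mathbb R^n\}.$$
For $n>N(C)$ this fails already for $f(x)=\frac12|x|^2e$. By (2.6) the matrix $T$ lies in $K(f^c)$, with $f^c(T)=\frac12e$, and it is not of the form $f'(x)^\top=xe^\top$.

REFERENCES

1. J. F. Adams, *Vector fields on spheres*, Ann. of Math. 75 (1962), 603–632.
2. G. E. Bredon, *Sheaf theory*, 2nd ed., Springer, New York, 1997.
3. J. Faraut and A. Korányi, *Analysis on symmetric cones*, Clarendon Press, Oxford, 1994.
4. D. Ferus, *Totally geodesic foliations*, Math. Ann. 188 (1970), 313–316.
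5. M. Harrison, *Skew flat fibrations*, arXiv:1412.8448.
6. V. Ovsienko and S. Tabachnikov, *On fibrations with flat fibres*, Bull. London Math. Soc. 45 (2013), 625–632.
7. W. Hurewicz and H. Wallman, *Dimension theory*, Princeton University Press, 1941.
8. R. V. Kadison, *Order properties of bounded self-adjoint operators*, Proc. Amer. Math. Soc. 2 (1951), 505–510.
9. R. C. Kirby and L. C. Siebenmann, *Foundational essays on topological manifolds, smoothings, and triangulations*, Princeton University Press, 1977.
10. J. W. Milnor and J. D. Stasheff, *Characteristic classes*, Princeton University Press, 1974.
11. S. P. Novikov, *Topological invariance of rational Pontryagin classes*, Dokl. Akad. Nauk SSSR 163 (1965), 298–300.
12. R. T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.
13. N. Stott, *Maximal lower bounds in the Löwner order*, arXiv:1612.05664.
14. P. Yiu, *Quadratic forms between euclidean spheres*, Manuscripta Math. 83 (1994), 171–181.
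15. J. Zowe, *Fenchel type duality theorems in finite dimensional ordered vector spaces*.
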